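# Risk Scores of Smooth Lipschitz Losses: Prescribed Growth with the Dimension and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how many samples make the empirical risk scores of a fixed regression loss uniformly accurate, over all parameters in $\mathbb R^D$ and all distributions with bounded covariates. For the familiar losses the answer is either a multiple of $D$ or infinite. For every superadditive integer sequence $f$ with $f(1)\ge2$ and $f(D)\ge D\ln D$, infinite values allowed, we construct one smooth, nonconvex, Lipschitz loss whose worst-case deviation has order $\min(1,\sqrt{f(D)/n})$ for all $n$ and $D$. In particular, uniform convergence can hold up to any chosen dimension and fail in the next. The derivative $\psi$ of the loss can be chosen so that $|u\psi'(u)|$ grows as slowly as desired. If this quantity is bounded, then either uniform convergence already fails for $D=2$, or $O(D\ln\ln D)$ samples suffice for each fixed accuracy.

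## 1 MOTIVATION

The usual justification of a Z-estimator is that the empirical equations are close to the actual ones at every parameter. Pelckmans, De Brabanter, Suykens and De Moor [12] propose a distribution-free guarantee of this kind which needs no bound on the parameter. Their Lemma 1 asserts a deviation $O(\sqrt{D\ln n/n})$ for every differentiable Lipschitz loss of a linear residual. Its proof quantizes the score and counts the level sets as half-spaces. This works for a monotone score, and it extends to scores with finitely many monotone pieces. It cannot work for every score, since the sine function shatters arbitrarily large sets [2]. We ask what lies between these two cases, and hence how much of the lemma can be recovered for oscillating scores.

Earlier uniform bounds for gradients of nonconvex losses [6, 10] restrict the norm of the parameter. Failures are known for convex losses which are not functions of one linear residual [3]. For neural networks, a smooth activation can give infinite capacity [13], and networks with many units can have quadratic capacity [9]. Our question concerns a single unit $\psi(\theta^Tx-y)$ with a fixed activation. To our knowledge, no such unit was known to have finite but superlinear capacity, or to pass from finite to infinite capacity at an arbitrarily late dimension.

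We obtain three results. First, the capacity of a score is superadditive in $D$, and every superadditive $f$ with $f(1)\ge2$ is the capacity of a smooth score, up to an additive $O(D\ln f(D))$. Second, these scores show that no bound which is finite in $D$, however fast it grows, repairs the lemma. This remains so for losses whose scores converge uniformly at rate $n^{-1/2}$ in every dimension. Third, boundedness of $u\psi'(u)$ forces the capacity to be nearly linear in $D$ whenever it is finite at all scales for $D=1$. No bound on $|u\psi'(u)|$ which tends to infinity has this effect.

Section 2 constructs the losses, and Section 3 treats the case of bounded $u\psi'(u)$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $[m]=\{1,\dots,m\}$.

## 2 RISK SCORES OF PRESCRIBED CAPACITY

### 2.1 Deviation and Capacity

**Definition 1 (Worst-case Deviation)** *Let $\ell\in\mathcal C^1(\mathbb R)$ have derivative $\psi$ with $|\psi|\le1$. For a distribution $F$ of $(X,Y)\in[-1,1]^D\times\mathbb R$, the risk score is*
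$$r(\theta;F)=E[\psi(\theta^TX-Y)X].$$
*Let $r_{1:n}(\theta)$ be the corresponding average over $n$ iid samples, and put*
$$\nu(n,D)=\sup_F E\sup_{\theta\in\mathbb R^D}|r_{1:n}(\theta)-r(\theta;F)|_\infty .$$

**Definition 2 (Capacity)** *Points $(x_i,y_i)\in\mathbb R^D\times\mathbb R$, $i\in[N]$, are $\gamma$-shattered if there are levels $h_i$ such that for every $A\subseteq[N]$ some $\theta_A$ satisfies*
$$\psi(\theta_A^Tx_i-y_i)\le h_i-\gamma\quad(i\in A),\qquad \psi(\theta_A^Tx_i-y_i)\ge h_i+\gamma\quad(i\notin A).$$
*The capacity, or fat-shattering dimension, $V(D,\gamma)$ is the supremum of such $N$.*

**Proposition 1 (Properties of the Capacity)** *For $\gamma>0$ and $0<\epsilon<1$:*

1. $V(D+D',\gamma)\ge V(D,\gamma)+V(D',\gamma)$.
2. *If $V(D,\gamma)=\infty$, then $\nu(n,D+1)\ge2\gamma$ for all $n$.*
3. $\displaystyle \nu(n,D)\le C\epsilon+\frac C{\sqrt n}\int_\epsilon^1\sqrt{V(D,ct)\ln(2/t)+\ln 2D}\;dt$.

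*Proof:* For Statement 1, place two shattered sets on disjoint groups of coordinates.

For Statement 2, rescale the covariates of $N$ shattered points into the unit cube and prepend a coordinate equal to one. Let $F$ be uniform on these points, and let $A$ consist of the points missing from the sample. At the parameter $(0,\theta_A)$, the first empirical score is at least the sample average of $h_i+\gamma$. The first actual score is at most $N^{-1}\sum_i(h_i-\gamma)+2n/N$. Take expectations and let $N\to\infty$.

Statement 3 uses Theorem 1 of [11]. It states that a class bounded by one, with fat-shattering dimension $V$ at scale $ct$, has a $t$-cover of size $(2/t)^{CV}$ in $L_2$ of any probability measure. Multiplying by the $D$ coordinates of $x$ enlarges the cover by a factor of at most $D$. Symmetrization and Dudley's entropy bound [15] give the claim. ■

We also use the standard count of faces in a hyperplane arrangement. For $M\ge p$, at most $M$ affine functions on $\mathbb R^p$ produce at most
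$$\sum_{j\le p}2^j\binom Mj\le(2eM/p)^p\tag{1}$$
vectors of signs in $\{-,0,+\}$.

### 2.2 Generic Residuals

Fix $f:\{1,2,\dots\}\to\{2,3,\dots\}\cup\{\infty\}$ with $f(D+D')\ge f(D)+f(D')$. Then $f$ is nondecreasing and $f(D)\ge2D$.

Our score will be a smoothed sign function with notches, at whose centres it vanishes. The notches store a shattered set of size $f(d)$ for each dimension $d$. The difficulty is to prevent a model of smaller dimension from using them.

**Definition 3 (Blocks)** *A block of type $(d,m)$ is the bipartite graph with point vertices $k\in[m]$, pattern vertices $A\subseteq[m]$, and an edge $kA$ whenever $k\in A$. Each of its vertices $v$ has rank $d(v)=d$ and carries its own variables $g_{v,1},\dots,g_{v,d}$. For every pair $(k,A)$, whether or not it is an edge, put*
$$L_{kA}(g)=g_{k,1}+g_{A,1}+\sum_{j=2}^d g_{k,j}\,g_{A,j}.\tag{2}$$

Take one block of type $(d,f(d))$ for each $d$ with $f(d)<\infty$. For each $d$ with $f(d)=\infty$, take one block of type $(d,m)$ for every $m\ge2$. Number these blocks $1,2,\dots$ and form their disjoint union.

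**Definition 4 (Peelable Sets)** *Let $W$ be a set of vertices. A finite edge set $J$ is $W$-peelable if every nonempty $J'\subseteq J$ has a vertex $v\notin W$ which lies on at least one and at most $d(v)$ edges of $J'$. For $W=\emptyset$ we call $J$ peelable.*

Subsets of $W$-peelable sets are $W$-peelable. The next lemma is the vertex-addition argument familiar from rigidity theory and low-rank matrix completion, see [8].

**Lemma 1 (Independence)** *If $J$ is peelable, the polynomials $(L_e)_{e\in J}$ are algebraically independent over $\mathbb Q$.*

*Proof:* Choose a vertex $v$ lying on between one and $d=d(v)$ edges of $J$. The polynomials of these edges are affine in the variables of $v$. Their coefficient vectors are $(1,g_{v',2},\dots,g_{v',d})$ for distinct neighbours $v'$. These vectors are linearly independent, as one sees by specializing them to rows of a Vandermonde matrix. The polynomials are therefore algebraically independent over the field generated by the variables of all other vertices. This field contains the remaining $L_e$, and induction on $|J|$ completes the proof. ■

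Notches have positive width, so independence must survive perturbation. Following an idea of Strassen [14], we let rapidly growing numbers imitate independent ones against polynomials of limited size. For an integer polynomial $P$ of degree $p$, let $\|P\|_1$ be the sum of the absolute values of its coefficients, and put
$$\operatorname{size}(P)=(2p)^p\|P\|_1,\qquad 0^0=1.$$

**Lemma 2 (Placement of the Notches)** *Let $K_1,K_2,\dots$ be positive numbers, and let $\omega:[1,\infty)\to(0,\infty)$ tend to infinity. For each block one can choose positive values of its variables $g$ and numbers $\tau>0$, $w\ge1$, such that the intervals*
$$I_{kA}=[s_{kA}-w,\;s_{kA}+w],\qquad s_{kA}=\tau L_{kA}(g),$$
*have the following properties.*

1. *The intervals of all pairs of all blocks are disjoint. Those of block $b$ lie in $[b+1,\infty)$, and $4u/w\le\omega(u)$ at each of their points $u$.*
2. *Let $J$ be a peelable set in the blocks numbered $b$ or higher. Let $P\ne0$ be an integer polynomial in $(u_e)_{e\in J}$ of size at most $K_b$. Then $P$ has no zero in $\prod_{e\in J}I_e$.*

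*Proof:* Suppose that the blocks before $B$ have been placed. There are finitely many triples $(b,J,P)$ as in Property 2 with $b\le B$ and $J$ contained in blocks $b,\dots,B$.

For each triple write $u=(u',u'')$, where $u''$ holds the variables of block $B$. Let $q$ be the degree of $P$ in $u''$, and let $P^\ast$ be the part of $P$ which is homogeneous of degree $q$ in $u''$. By Lemma 1, substituting $u''_e=L_e(g)$ in $P^\ast$ gives a nonzero polynomial $Q(u',g)$.

Consider the coefficient $a(u')$ of a monomial of $g$ in $Q$. The monomial contains at most $2q$ variables, and each variable occurs in at most one term of (2). Hence the monomial arises at most $(2q)^q$ times in a product of $q$ polynomials $L_e$. Therefore
$$\|a\|_1\le(2q)^q\|P\|_1,\qquad \deg a\le\deg P-q,$$
so that $\operatorname{size}(a)\le\operatorname{size}(P)\le K_b$. By induction, every nonzero coefficient $a$ is bounded away from zero on the compact box in which $u'$ ranges. If there are no variables $u'$, it is simply a nonzero integer.

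Set the variables of block $B$ equal to $\lambda^{R},\lambda^{R^2},\dots$, where the integer $R\ge3$ exceeds the degrees of all the $Q$. Distinct monomials become distinct powers of $\lambda$. For large $\lambda$ the highest power dominates, and no $Q$ vanishes on its box. The values $L_{kA}(g)$ are then also distinct. Fix such a $\lambda$.

By compactness there is $\delta>0$ such that no $P^\ast$ vanishes when $u'$ is in its box and $|u''_e-L_e(g)|\le\delta$ for all $e$. Decrease $\delta$ until the intervals $[L_{kA}(g)-\delta,L_{kA}(g)+\delta]$ are positive and disjoint. Uniformly on these boxes,
$$\tau^{-q}P(u',\tau u'')\to P^\ast(u',u'')\qquad(\tau\to\infty).$$
Property 2 thus holds with $w=\tau\delta$ for large $\tau$. So does Property 1, because the intervals move to infinity while $u/w$ stays bounded on them. ■

### 2.3 The Loss and its Capacity

We first specify the numbers $K_b$. Let $D\le N$ and $T=N(D+1)+1$. The residuals
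$$\theta_t^Tx_i-y_i,\qquad i\in[N],\ t\in[T],\tag{3}$$
are polynomials in $N(D+1)+TD=T(D+1)-1$ variables. Any $T(D+1)$ of them therefore satisfy a nonzero integer polynomial identically. Choose one such polynomial for each $D\le N$ and each choice of residuals, and let $\kappa(N)\ge1$ bound their sizes. With $N_b$ the total number of vertices in blocks $1,\dots,b$, apply Lemma 2 with
$$K_b=\max_{N\le N_b}\kappa(N).$$

Let $\sigma$ be an odd $\mathcal C^\infty$ function which is strictly increasing on $[-1,1]$, equals one on $[1,\infty)$, and satisfies $\sigma'\le2$. Writing $w_e$ for the half-width of $I_e$, define
$$\psi(u)=\sigma(u)\prod_{\text{edges }e}\sigma\!\left(\frac{|u|-s_e}{w_e}\right)^{2},\qquad \ell(u)=\int_0^u\psi.\tag{4}$$
The factor of $e$ equals one unless $|u|\in I_e$, so the product is locally finite. Given points $(x_i,y_i)$, we say that $\theta$ *hits* the edge $e$ if $|\theta^Tx_i-y_i|\in I_e$ for some $i$.

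**Lemma 3 (Edges Hit by One Parameter)** *Fix $N$ points in $\mathbb R^D\times\mathbb R$, where $f(D)\le N<\infty$. There is a vertex set $W$ with $|W|\le10N^3$ for which the following holds. For every $\theta$ there is a set $H$ of pattern vertices with $\sum_{v\in H}d(v)\le D$, such that all but at most $D$ of the edges hit by $\theta$ have both ends in $W$ or an end in $H$.*

*Proof:* Let $b$ be the first index with $N_b\ge N$. Initially let $W$ contain all vertices of the blocks before $b$, and all point vertices of rank at most $D$. These are at most $N+Df(D)\le N+N^2$ vertices.

Now repeat the following step as long as possible. In round $t$, find a parameter $\theta_t$ which hits all edges of a $W$-peelable set $J_t$ of $D+1$ edges, and add the ends of these edges to $W$.

The sets $J_t$ are disjoint and lie in the blocks numbered $b$ or higher, since each new edge has an end outside the current $W$. Their union is peelable. Indeed, given a nonempty subset of the union, consider its intersection with the last $J_t$ that it meets. The vertex supplied by Definition 4 for this intersection lies on no edge from an earlier round.

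Suppose that $T=N(D+1)+1$ rounds take place. Choose for each edge of each $J_t$ a residual of $\theta_t$ which hits it. As the notches are disjoint, this gives $T(D+1)$ different members of (3). They satisfy a polynomial of size at most $\kappa(N)\le K_b$. Changing signs of variables preserves the size, so their absolute values satisfy such a polynomial too. This contradicts Lemma 2. The process therefore stops with
$$|W|\le N+N^2+2N(D+1)^2\le10N^3.$$

Fix $\theta$, and consider the edges it hits which have an end outside $W$. Assign each of them to its pattern vertex if that vertex is outside $W$, and to its point vertex otherwise. Let $m_v$ edges be assigned to $v$, and keep $\min(m_v,d(v))$ of them.

The kept edges form a $W$-peelable set. In any nonempty subset, use a pattern vertex outside $W$ if one occurs, and otherwise any point vertex which occurs. Since the process has stopped,
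$$\sum_v\min(m_v,d(v))\le D.$$
Put $H=\{v:m_v>d(v)\}$. The ranks in $H$ sum to at most $D$. Its members are pattern vertices, because all point vertices of rank at most $D$ are in $W$. At most $D$ edges are assigned to vertices outside $H$. ■

**Theorem 1 (Risk Scores of Prescribed Capacity)** *Let $f:\{1,2,\dots\}\to\{2,3,\dots\}\cup\{\infty\}$ be superadditive, and let $\omega:[1,\infty)\to(0,\infty)$ tend to infinity. There is an even, nonnegative, 1-Lipschitz loss $\ell\in\mathcal C^\infty(\mathbb R)$, nondecreasing on $[0,\infty)$, whose score has bounded derivatives of all orders and satisfies $|u\psi'(u)|\le\omega(|u|)$ for $|u|\ge1$. For all $D$, all $n$ and $0<\gamma\le1/2$,*
$$f(D)\le V(D,\gamma)\le f(D)+CD\ln f(D),\tag{5}$$
$$\frac18\min\left(1,\sqrt{\frac{f(D)}n}\right)\le\nu(n,D)\le C\sqrt{\frac{f(D)+D\ln D}{n}}.\tag{6}$$
*If $n\le f(D)/2$, there is moreover a distribution $F$ under which, almost surely, some $\hat\theta_n$ satisfies*
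$$r_{1:n}(\hat\theta_n)=0,\qquad |r(\hat\theta_n;F)|_\infty\ge1/2.\tag{7}$$

*Proof:* Take the loss (4). Its regularity follows from $w_e\ge1$ and Property 1 of Lemma 2, since $|\psi'|\le4/w_e$ on $I_e$.

*Lower bounds.* Take a block of type $(D,m)$, with $m=f(D)$ if this is finite and $m$ arbitrarily large otherwise. Put
$$x_k=(1,g_{k,2}/G,\dots,g_{k,D}/G),\quad y_k=-\tau g_{k,1},\quad \theta_A=\tau(g_{A,1},Gg_{A,2},\dots,Gg_{A,D}),$$
with $G$ large enough that $|x_k|_\infty\le1$. Then $\theta_A^Tx_k-y_k=s_{kA}$. At this point $\psi$ equals zero if $k\in A$, and one otherwise. This proves the lower bound in (5).

Let $F$ be uniform on these $m$ points. If $n\le m/2$ and $A$ is the set of sampled points, then $\theta_A$ satisfies (7).

For general $n$, maximizing the first coordinate of the deviation over $A$ gives the total variation distance between $F$ and the empirical distribution. Its expectation is $mE|S|/(2n)$, where $S$ is a centred binomial variable with parameters $n$ and $1/m$. The variance $z$ of $S$ is at least $n/(2m)$, and $ES^4\le z+3z^2$. Hölder's inequality gives
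$$E|S|\ge z^{3/2}(ES^4)^{-1/2}\ge\tfrac12\min(z,\sqrt z),$$
and the lower bound in (6) follows.

*Upper bounds.* Let $f(D)\le N<\infty$, and suppose that $N$ points are $\gamma$-shattered. Their levels $h_i$ lie in $(-1,1)$. Write $u_i=\theta^Tx_i-y_i$. We count the sign vectors of $(\psi(u_i)-h_i)_i$ by means of Lemma 3.

There are $2^D$ sequences of positive integers with sum at most $D$, including the empty one. For each such sequence $(d_j)$, pattern vertices of these ranks can be chosen in at most $\prod_j2^{f(d_j)}\le2^{f(D)}$ ways, by superadditivity. Hence there are at most $2^{D+f(D)}$ sets $H$.

Fix $H$. At most $100N^6$ edges have both ends in $W$, and at most $f(D)\le N$ have an end in $H$. Their centres and half-widths are fixed numbers. A parameter with this $H$ hits at most $D$ further edges, which we pad to exactly $D$ with arbitrary edges. We regard their centres and half-widths as $2D$ additional real variables.

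Put $\alpha_i=\sigma^{-1}(h_i)$ and $\beta_i=\sigma^{-1}(\sqrt{|h_i|})$. The sign of $\psi(u_i)-h_i$ is determined by the signs of
$$u_i-\alpha_i,\qquad \pm u_i-s_e\pm w_e,\qquad \pm u_i-s_e\pm\beta_iw_e,$$
where $e$ ranges over the edges just listed. The second group tells whether $u_i$ or $-u_i$ lies in a notch, and in which one. The third group decides the comparison inside a notch, and the first decides it elsewhere.

In all, these are at most $N(1+8\cdot102N^6)\le817N^7$ affine functions of $3D$ variables. By (1),
$$2^N\le2^{D+f(D)}(1634N^7)^{3D},\qquad\text{so}\qquad N\le f(D)+34D\log_2(2N).$$
Since $D\le f(D)$, this first gives $N\le Cf(D)^2$, and then the upper bound in (5).

That bound does not depend on $\gamma$, and $D\ln f(D)\le D\ln D+f(D)$. Proposition 1.3 with $\epsilon\to0$ now yields the upper bound in (6). ■

The lower bound in (6) involves finitely many parameters. It therefore persists, up to an arbitrarily small error, when $F$ is replaced by a nearby distribution with a density. The non-collinearity assumption of [12] does not remove it.

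If $f(D)$ is finite and $f(D)/(D\ln D)\to\infty$, then (5) reads $V(D,\gamma)=(1+o(1))f(D)$. In this range, Proposition 1.1 is thus the only restriction on the asymptotic growth of the capacity.

**Corollary 1 (Late Failure and Fast Growth)** *Among the losses of Theorem 1:*

1. *For every $D_0\ge1$ there is one with $\nu(n,D)\le C\sqrt{D\ln(2D)/n}$ for $D\le D_0$, and $\nu(n,D)\ge1/2$ for all $n$ when $D>D_0$.*
2. *For every sequence $h$ of positive integers there is one with $\nu(n,D)=O(n^{-1/2})$ for each fixed $D$, and $\nu(n,D)\ge1/2$ whenever $n\le h(D)$.*

*Proof:* For Statement 1 take $f(D)=2D$ for $D\le D_0$ and $f(D)=\infty$ otherwise. For Statement 2 take $f(D)=2D\max_{d\le D}h(d)$. Both are superadditive, and (6) and (7) apply. ■

## 3 SCORES WHICH ARE SMOOTH UNDER RESCALING

The notches of Section 2 become narrow relative to their position, although they may do so arbitrarily slowly. We now show that this feature is necessary.

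**Definition 5 (Scale-smooth Score)** *A continuous score with $|\psi|\le1$ is scale-smooth with constant $\Lambda\ge1$ if*
$$|\psi(e^tu)-\psi(u)|\le\Lambda|t|\qquad\text{for all }u,t\in\mathbb R.$$

For a differentiable score this means $|u\psi'(u)|\le\Lambda$. Let $V_0(\gamma)\le V(1,\gamma)$ be the capacity for $D=1$ when only points with $y_i=0$ are allowed.

We use the following covering bound of [1], see also Theorem 12.8 of [2]. Let a class of functions into $[-1,1]$ have fat-shattering dimension at most $V\ge1$ at scale $\epsilon/4$, where $0<\epsilon\le1$. Then its restriction to any $m\ge1$ points has an $\epsilon$-cover in the supremum norm of size at most
$$\exp\big(CV\ln^2(2m/\epsilon)\big).\tag{8}$$

**Theorem 2 (One Parameter Controls All Dimensions)** *Let $\psi$ be scale-smooth with constant $\Lambda$. Let $0<\gamma\le1$, and suppose that $V=1+V_0(\gamma/8)$ is finite. Then for every $D$,*
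$$V(D,\gamma)\le CD\big(\ln\ln 3D+\ln\Lambda+V\ln^2(2V/\gamma)\big).\tag{9}$$

The proof divides the points into at most $D+1$ groups, on each of which the residuals are nearly a one-parameter family. It uses a basis of maximal volume, as in [4], and an assignment argument known from tropical hyperplane arrangements [5].

*Proof:* Put $p=D+1$, and let $N\ge p$ points be $\gamma$-shattered. Write $z_i=(x_i,-y_i)$, $u_i=(\theta,1)^Tz_i$ and $\mu=N/p$. We attach a code with five entries to each $\theta$, and count the possibilities for each entry given the earlier ones.

*Signs.* Record the signs of all $u_i$. By (1) there are at most $(2e\mu)^p$ possibilities. From now on consider only the indices with $u_i\ne0$.

*Basis.* Among the vectors $z_i/u_i$, choose a basis of their span of maximal volume, and record its index set $B$. There are at most $(e\mu)^p$ possibilities. Write $z_i=\sum_{j\in B}c_{ij}z_j$, where the coefficients depend only on $B$. Cramer's rule and maximality give $|c_{ij}u_j|\le|u_i|$. Since $u_i=\sum_jc_{ij}u_j$,
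$$\max_{j\in B}|c_{ij}u_j|\le|u_i|\le p\max_{j\in B}|c_{ij}u_j|.\tag{10}$$

*Groups.* Record the map $\pi$ which sends $i$ to the smallest maximizer $j$ in (10). This map is determined by its group sizes $m_j=|\pi^{-1}(j)|$. To see this, let $\pi,\pi'$ arise from residuals $u,u'$ and have equal group sizes. For every $i$,
$$|c_{i\pi(i)}u_{\pi(i)}|\ge|c_{i\pi'(i)}u_{\pi'(i)}|>0.$$
Multiplying over $i$ and cancelling the factors $u_j$ gives $\prod_i|c_{i\pi(i)}|\ge\prod_i|c_{i\pi'(i)}|$. The reverse inequality holds by symmetry, so every displayed inequality is an equality. Thus $\pi'(i)$ is also a maximizer for $u$, and $\pi(i)\le\pi'(i)$. By symmetry $\pi=\pi'$. There are consequently at most $\binom{N+p}p\le(2e\mu)^p$ maps $\pi$.

*Ratios.* Put $\eta=\gamma/(4\Lambda)$ and $R=1+\lfloor(\ln p)/\eta\rfloor$. By (10) there are unique integers $0\le k_i<R$ with
$$e^{k_i\eta}\le\frac{|u_i|}{|c_{i\pi(i)}u_{\pi(i)}|}<e^{(k_i+1)\eta}.$$
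Record them. They are determined by the signs of the functions $|u_i|-e^{k\eta}|c_{i\pi(i)}u_{\pi(i)}|$, $0\le k<R$. These functions are affine in $\theta$, because the signs of the residuals are fixed. By (1) there are at most $(2e\mu R)^p$ possibilities.

*Values.* The code so far determines the numbers $b_i=\operatorname{sign}(u_i)e^{k_i\eta}|c_{i\pi(i)}|$. By scale-smoothness,
$$\big|\psi(u_i)-\psi(|u_{\pi(i)}|\,b_i)\big|\le\gamma/4.$$
For each nonempty group $j$, fix by (8) a $\gamma/2$-cover of the vectors $(\psi(tb_i))_{i\in\pi^{-1}(j)}$, $t\in\mathbb R$. Record a member of the cover which approximates the vector at $t=|u_j|$. The function $x\mapsto\ln^2(e+x)$ is concave for $x\ge0$, so the logarithm of the number of possibilities is at most
$$CV\sum_{j\in B}\ln^2(e+4m_j/\gamma)\le CVp\ln^2(e+4\mu/\gamma).$$

For two parameters with the same code, the values $\psi(u_i)$ differ by at most $3\gamma/2$ at every point. The $2^N$ parameters of Definition 2 therefore have distinct codes, and
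$$\mu\ln2\le4\ln(2e\mu)+\ln R+CV\ln^2(e+4\mu/\gamma).$$
Either $\mu\le C\ln R$, or $\mu\le CV\ln^2(e+4\mu/\gamma)$. The latter implies $\mu\le CV\ln^2(2V/\gamma)$. Substituting the value of $R$ gives (9). ■

**Corollary 2 (Dichotomy)** *For a scale-smooth score exactly one of the following holds.*

1. $\inf_n\nu(n,2)>0$.
2. *For every $\epsilon>0$ there is $C_{\epsilon,\psi}$ such that, for all $D$, $\nu(n,D)\le\epsilon$ whenever $n\ge C_{\epsilon,\psi}\,D\ln\ln3D$.*

*Proof:* The statements exclude each other. If $V_0(\gamma)=\infty$ for some $\gamma$, Proposition 1.2 gives the first. Otherwise Theorem 2 and Proposition 1.3 give the second. ■

By Corollary 1, this dichotomy is false if the constant bound on $|u\psi'(u)|$ is replaced by any function tending to infinity.

The second case includes scores with infinitely many oscillations of fixed amplitude, to which a count of monotone pieces does not apply. An example is $\psi(u)=\sigma(u)\sin(\ln|u|)$ with $\psi(0)=0$, for which $\Lambda=3$. The functions $b\mapsto\sigma(tb)$ are monotone images of a one-dimensional space, and the functions $b\mapsto\sin(\ln|t|+\ln|b|)$ lie in a two-dimensional space. Both classes, and hence their product, have distribution-free $L_2$ covering numbers, so $V_0$ is finite by [1]. Finite capacity for related sets built from powers of two was known from model theory [7], without such a bound in $D$.

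## 4 CONCLUSION

Smoothness and Lipschitz continuity of a loss give no control over how the sample size for uniform convergence of its risk scores depends on the dimension. Every superadditive growth rate of at least $D\ln D$ occurs, and convergence can break down after any prescribed dimension. A constant bound on $|u\psi'(u)|$ leaves only failure for $D=2$ or nearly linear growth, and no diverging bound does so.

These results concern the worst distribution at each sample size. They do not assert inconsistency under one fixed distribution, and (7) concerns one root of the empirical equations, not every root. We have not determined which growth rates between $D$ and $D\ln D$ occur, nor whether the factor $\ln\ln D$ in Theorem 2 is needed.
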